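# A short stability proof for sign-corrected Newton consensus with quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short proof of the stability theorem for the Newton consensus method of Guay (2020). The hypotheses are the original ones: constant positive definite local Hessians, a connected undirected graph and a sufficiently slow multiplier update. The theorem is false as printed. One sign must be reversed, one auxiliary state must start with zero network average, and the dual variables must be taken modulo the kernel of the Laplacian. We show that none of these amendments can be omitted, and with them we prove global exponential stability. The proof takes one limit of eigenvectors and checks two cases. It uses no Lyapunov function and no singular perturbation theorem.

*Keywords:* Newton consensus, distributed optimization, exponential stability.

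## 1. INTRODUCTION

In consensus optimization, a network of agents must agree on the minimizer of a sum of private costs while communicating only with neighbors. Subgradient methods (Nedić and Ozdaglar, 2009) and the alternating direction method of multipliers (Boyd et al., 2011) are the usual tools. Curvature information is exploited in Zanella et al. (2011), and in Tutunov et al. (2019), where the dual Newton equation is split into two Laplacian systems. Guay (2020) replaced these systems by continuous-time filters and combined them with a primal Newton flow that inverts no matrix. Theorem 1 of that paper asserts global asymptotic stability when the multipliers evolve slowly enough.

The argument given there, which its author describes as abridged, has several layers. The primal dynamics are treated with a Lyapunov function and LaSalle's principle. The filters require a change of basis, a second Lyapunov function and an input-to-state stability estimate. A cascade theorem joins the two parts. Stability of a reduced Newton flow and the singular perturbation theory of Teel et al. (2003) are then invoked. All comparisons below refer to this argument; we have not been able to consult the later article (Guay, 2021).

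Two other lines of work are close to ours. The first is low-gain integral control. A stable linear plant stays stable under slow negative integral feedback if its steady-state gain has all its eigenvalues in the open right half plane (Davison, 1976; Morari, 1985; see also Simpson-Porco, 2020). This classical mechanism underlies our proof, although we do not invoke the result. The second is the analysis of gradient tracking with quadratic costs in Bin et al. (2019). As they do, we regard the algorithm as a linear system on an invariant subspace selected by the initialization.

The contribution of this note is a self-contained proof in which the whole time-scale argument is one inequality that survives a limit. It applies to the amended theorem, that is, with one sign corrected, with a zero-average initialization and modulo the averages of the dual variables. Only the sign departs from the original argument, which already assumes that initialization and leaves the average of the dual step out of its Lyapunov function. The costs, graphs and gains are as general as in the original, and asymptotic stability is strengthened to exponential stability.

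Section 2 fixes the setting, and Section 3 states the algorithm and the amendments. Section 4 contains the theorem and its entire proof. Section 5, which the proof does not use, shows why the amendments are needed. An example and conclusions follow in Sections 6 and 7. Equation ($k$) of Guay (2020) is cited as (G$k$).

## 2. PROBLEM DEFINITION

We consider $m\ge 2$ agents and the problem

$$\min_{x_1,\dots,x_m\in\mathbb R^n}\ \sum_{i=1}^m f_i(x_i)\quad\text{s.t. } x_1=\dots=x_m. \tag{1}$$

Both of the following are standing assumptions in Section 2 of Guay (2020).

*Assumption 1.* Each $f_i$ has a constant Hessian $H_i$, with $\alpha_1I\le H_i\le\alpha_2I$ for some $\alpha_2\ge\alpha_1>0$.

*Assumption 2.* The communication graph is undirected and connected.

By Assumption 1, the function $\sum_i f_i(x)$ has a unique minimizer $x^*$. We stack vectors agent by agent and write

$$y=[x_1^T,\dots,x_m^T]^T,\qquad f(y)=\sum_i f_i(x_i),\qquad H=\operatorname{diag}(H_1,\dots,H_m).$$

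Let $\mathcal L$ be the graph Laplacian and let $\mathcal M=\mathcal L\otimes I_n$. The matrix $\mathcal M$ is symmetric and positive semidefinite. Its kernel consists of the vectors $\mathbf 1_m\otimes x$, and its range $S$ consists of the vectors whose $m$ blocks sum to zero. We denote the orthogonal projection onto $S$ by $P$. Then

$$w\in S,\quad \mathcal M(u-w)=0\quad\Longrightarrow\quad w=Pu. \tag{2}$$

The same notation is used for complex vectors, and $u^\dagger$ denotes the conjugate transpose.

### 2.1 Dual problem

The Lagrangian of (1) is $f(y)+\lambda^T\mathcal My$. Let $y(\lambda)$ be its minimizer for fixed $\lambda$. The dual function has gradient $\mathcal My(\lambda)$ and Hessian $-\mathcal MH^{-1}\mathcal M$, so a dual Newton step $\delta$ solves

$$\mathcal MH^{-1}\mathcal M\delta=\mathcal My(\lambda). \tag{3}$$

Put $y^*=\mathbf 1_m\otimes x^*$. Since $\sum_i\nabla f_i(x^*)=0$, the vector $\nabla f(y^*)$ lies in $S$. Hence there is a multiplier $\lambda^*$, unique modulo $\ker\mathcal M$, such that

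$$\nabla f(y^*)+\mathcal M\lambda^*=0,\qquad \mathcal My^*=0. \tag{4}$$

## 3. NEWTON CONSENSUS

Let $\rho_d,\gamma_d,\gamma,\rho$ be positive gains. With dots denoting derivatives in the time $\tau$ of (G26), the algorithm is

$$\begin{aligned}
\dot y&=\rho_d v,\\
\dot v&=-\gamma_d\big(Hv+\nabla f(y)+\mathcal M\lambda\big),\\
\dot z&=-\gamma(\mathcal Mz-\mathcal My),\\
\dot\delta&=-\gamma(\mathcal M\delta-Hz),\\
\dot\lambda&=\varepsilon\rho\,\delta .
\end{aligned}\tag{5}$$

We amend the printed theorem in three respects.

i) *Sign.* The fourth equation contains $-Hz$, where (G11) and (G26) have $+Hz$. The printed sign comes from (G9), which defines the negative of the Newton step (3). Our sign agrees with equations (7) and (8) in the arXiv version of Tutunov et al. (2019).

ii) *Initialization.* The network average of $z$ is conserved, and we take it to be zero, so that $z\in S$. This corresponds to the condition $W_1(0)=0$ imposed in the original proof. The choice $z(0)=0$ satisfies it.

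iii) *Dual averages.* We measure $\delta$ and $\lambda$ modulo $\ker\mathcal M$, that is, through $\mathcal M\delta$ and $\mathcal M\lambda$. The discarded averages have no effect on the remaining variables.

## 4. STABILITY ANALYSIS

Define the errors

$$e=y-y^*,\qquad d=\mathcal M\delta,\qquad \mu=\mathcal M(\lambda-\lambda^*).$$

By (4) and Assumption 1, $\nabla f(y)+\mathcal M\lambda=He+\mu$. Thus (5) gives

$$\begin{aligned}
\dot e&=\rho_dv, & \dot v&=-\gamma_d(Hv+He+\mu),\\
\dot z&=\gamma\mathcal M(e-z), & \dot d&=\gamma\mathcal M(Hz-d), \qquad \dot\mu=\varepsilon\rho\,d .
\end{aligned}\tag{6}$$

This is a linear system $\dot X=A_\varepsilon X$ for the state

$$X=(e,v,z,d,\mu)\in\mathcal X=\mathbb R^{mn}\times\mathbb R^{mn}\times S\times S\times S,$$

and $A_\varepsilon$ depends continuously on $\varepsilon$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho_d,\gamma_d,\gamma,\rho>0$. There is an $\varepsilon^*>0$ such that, for every $0<\varepsilon<\varepsilon^*$, the origin of (6) is globally exponentially stable on $\mathcal X$. In particular, along every solution of (5) with $z(0)\in S$, each $x_i$ converges exponentially to $x^*$.*

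**Proof.** Since (6) is linear, it suffices to exclude eigenvalues with $\operatorname{Re}s\ge0$ for all small $\varepsilon>0$. For $X$ in the complexification of $\mathcal X$, the equation $A_\varepsilon X=sX$ reads

$$\begin{aligned}
se&=\rho_dv, &&\text{(7a)}\\
sv&=-\gamma_d(Hv+He+\mu), &&\text{(7b)}\\
sz&=\gamma\mathcal M(e-z), &&\text{(7c)}\\
sd&=\gamma\mathcal M(Hz-d), &&\text{(7d)}\\
s\mu&=\varepsilon\rho\,d. &&\text{(7e)}
\end{aligned}$$

If $\varepsilon>0$ and $\operatorname{Re}s\ge0$, multiplying (7e) by $\mu^\dagger H^{-1}$ gives

$$\operatorname{Re}\,(\mu^\dagger H^{-1}d)\ge0. \tag{8}$$

Suppose that such eigenvalues occur along a sequence $\varepsilon_k\downarrow0$, and choose unit eigenvectors. The eigenvalues are bounded by $\sup_k\|A_{\varepsilon_k}\|$, so a subsequence of the eigenpairs converges. The limit $(s,X)$ has $\operatorname{Re}s\ge0$ and $\|X\|=1$. It satisfies (7) with $\varepsilon=0$, and it still satisfies (8). We show that $X=0$, which is a contradiction.

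*Case $s\ne0$.* By (7e) and (7a), $\mu=0$ and $e=\rho_dv/s$. Multiplying (7b) by $v^\dagger$ gives

$$s\|v\|^2+\gamma_d(1+\rho_d/s)\,v^\dagger Hv=0 .$$

Both $s$ and $1/s$ have nonnegative real part, so $v=0$ and hence $e=0$. Since $sI+\gamma\mathcal M$ is invertible, (7c) gives $z=0$, and then (7d) gives $d=0$.

*Case $s=0$.* By (7a)–(7d) and (2),

$$v=0,\qquad \mu=-He,\qquad z=Pe,\qquad d=PHz.$$

Therefore $\mu^\dagger H^{-1}d=-e^\dagger PHz=-z^\dagger Hz$. Now (8) forces $z=0$, and hence $d=0$. Finally, since $\mu\in S$,

$$e^\dagger He=-e^\dagger P\mu=-z^\dagger\mu=0,$$

so $e=0$ and $\mu=0$. ∎

*Remark 1.* In (G26), errors are measured from the steady state at frozen $\lambda$. In the amended setting, that steady state is given by $y(\lambda)=y^*-H^{-1}\mu$, $z(\lambda)=Py(\lambda)$ and $\mathcal M\delta(\lambda)=PHz(\lambda)$. The corresponding coordinates are

$$\big(e+H^{-1}\mu,\ \ v,\ \ z+PH^{-1}\mu,\ \ d+PHPH^{-1}\mu,\ \ \mu\big).$$

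They are obtained from $X$ by an invertible linear map of $\mathcal X$, so Theorem 1 holds in these coordinates as well.

## 5. NECESSITY OF THE AMENDMENTS

We first show that the printed sign is unstable for every admissible problem, even when amendments ii) and iii) are made. With that sign, the fourth equation of (6) becomes

$$\dot d=-\gamma\mathcal M(Hz+d). \tag{9}$$

**Proposition 2.** *Let Assumptions 1 and 2 hold. For all positive gains and every $\varepsilon>0$, system (6) with its fourth equation replaced by (9) has a positive real eigenvalue on $\mathcal X$.*

**Proof.** For real $s\ge0$, put

$$Q(s)=\frac{s^2}{\rho_d\gamma_d}I+\Big(1+\frac s{\rho_d}\Big)H,\qquad F(s)=\gamma(sI+\gamma\mathcal M)^{-1}\mathcal M,$$

where $F(0)=P$ by continuity. The symmetric operators $FHF$ and $PQ^{-1}P$ are positive definite on $S$, so their product has positive real eigenvalues on $S$. The largest one, $g(s)$, is continuous in $s$. It is at most $\alpha_2/\alpha_1$, because $\|F\|\le1$ and $Q\ge\alpha_1I$. By the intermediate value theorem, $s=\varepsilon\rho\,g(s)$ for some $s>0$.

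At this $s$, let $\mu\in S$ be an eigenvector of the product for the eigenvalue $g(s)$, and set

$$e=-Q^{-1}\mu,\qquad v=se/\rho_d,\qquad z=Fe,\qquad d=-FHz.$$

These definitions give (7a)–(7c) and $sd=-\gamma\mathcal M(Hz+d)$. Moreover, $d=FHFQ^{-1}\mu=g(s)\mu$, which gives (7e). ∎

We next consider the network averages.

**Proposition 3.** *Consider (5) under the hypotheses of Theorem 1, with $0<\varepsilon<\varepsilon^*$.*

a) *From any initial state, $y$ converges exponentially. Its limit is $y^*$ if and only if $\mathcal MH\bar z=0$, where $\bar z=(I-P)z(0)$.*

b) *If the averages of $\delta$ and $\lambda$ are kept in the state, no equilibrium is stable, even on the subspace $z\in S$.*

**Proof.** a) We have $z=Pz+\bar z$ at all times. Hence $X=(e,v,Pz,d,\mu)\in\mathcal X$ satisfies

$$\dot X=A_\varepsilon X+(0,0,0,\gamma\mathcal MH\bar z,0).$$

By Theorem 1, $X$ converges exponentially to the unique equilibrium of this system, which is zero if $\mathcal MH\bar z=0$. Conversely, suppose that $e=0$ at the equilibrium. The third equation gives $Pz=0$, the fifth gives $d=0$, and the fourth then gives $\mathcal MH\bar z=0$.

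b) For any $c\in\ker\mathcal M$, replacing $(\delta,\lambda)$ by $(\delta+c,\ \lambda+\varepsilon\rho\tau c)$ maps solutions to solutions. Applied to an equilibrium with a small $c\neq0$, this produces an unbounded solution starting arbitrarily close to it. ∎

## 6. EXAMPLE

Take two agents joined by one edge, with $n=1$ and $H=\operatorname{diag}(h_1,h_2)$. For $\bar z=(c,c)^T$, we have $\mathcal MH\bar z=c(h_1-h_2)(1,-1)^T$. If $h_1\ne h_2$ and $\varepsilon$ is small, Proposition 3 shows that every nonzero initial average of $z$ leads to a wrong limit.

The restriction on $\varepsilon$ cannot be removed either. Let $h_1=h_2=\rho=1$, $\gamma=\rho_d=1/2$ and $\gamma_d=2$. Along the direction $(1,-1)^T$, the characteristic equation of (6) is

$$s(s+1)^4+\varepsilon=0 .$$

It has the imaginary root $s=\mathrm i\tan(\pi/8)$ when $\varepsilon=\tan(\pi/8)\sec^4(\pi/8)\approx0.57$.

## 7. CONCLUSION

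For strongly convex quadratic costs on a connected undirected graph, the sign-corrected Newton consensus method is globally exponentially stable for all small multiplier gains, on the subspace $z\in S$ and modulo the dual averages. The proof needs only the eigenvalue test for linear systems, the Bolzano–Weierstrass theorem and the positivity of $H$. Like the original theorem, it does not give a value for $\varepsilon^*$. The extremum seeking implementation, which that theorem does not cover, is not treated here.

## REFERENCES

Bin, M., Notarnicola, I., Marconi, L., and Notarstefano, G. (2019). A system theoretical perspective to gradient-tracking algorithms for distributed quadratic optimization. arXiv:1911.06665.

Boyd, S., Parikh, N., Chu, E., Peleato, B., and Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1), 1–122.

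Davison, E.J. (1976). Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem. *IEEE Transactions on Automatic Control*, 21(1), 35–47.

Guay, M. (2020). A Newton consensus method for distributed optimization. *IFAC-PapersOnLine*, 53(2), 5417–5422.

Guay, M. (2021). Distributed Newton seeking. *Computers & Chemical Engineering*, 146.

Morari, M. (1985). Robust stability of systems with integral control. *IEEE Transactions on Automatic Control*, 30(6), 574–577.

Nedić, A. and Ozdaglar, A. (2009). Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1), 48–61.

Simpson-Porco, J.W. (2020). Analysis and synthesis of low-gain integral controllers for nonlinear systems. arXiv:2003.01348.

Teel, A.R., Moreau, L., and Nešić, D. (2003). A unified framework for input-to-state stability in systems with two time scales. *IEEE Transactions on Automatic Control*, 48(9), 1526–1544.

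Tutunov, R., Bou Ammar, H., and Jadbabaie, A. (2019). Distributed Newton method for large-scale consensus optimization. *IEEE Transactions on Automatic Control*. Preprint version: arXiv:1606.06593.

Zanella, F., Varagnolo, D., Cenedese, A., Pillonetto, G., and Schenato, L. (2011). Newton-Raphson consensus for distributed convex optimization. In *50th IEEE Conference on Decision and Control and European Control Conference*, 5917–5922.
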